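# Heavy-Tailed Gradients and a Finite-Width Theory of LSTMs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the mean field theory of LSTMs the cell state is a perpetuity, a type of random variable often associated with heavy tails. We ask which variables of an LSTM are in fact heavy-tailed, and what this does to a network of finite width $N$. The cell state has all exponential moments. The gradient has Pareto tails exactly when its mean field growth factor $\chi$ is below one, with an index $\kappa>1$ determined by the forget gate through $\mathbb E\,\sigma(u_f)^{2\kappa}=\chi^\kappa$. For untied networks at a stable fixed point, we prove that $\kappa$ controls how long the mean field prediction lasts. If $\kappa\ge2$, it holds up to sequence length $N^{1-\epsilon}$. If $\kappa<2$, it fails at length $N^{\kappa-1}$. There the centered logarithm of the gradient norm converges to an explicit pure-jump infinitely divisible law, in place of the Gaussian law known for feed-forward networks. Beyond this length the growth rate is lowered by a term of order $N^{1-\kappa}$, whose constant we identify. Small recurrent weights can bring $\kappa$ arbitrarily close to one.

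## 1 Introduction

Initialization schemes are usually derived at infinite width and then applied to networks with more layers, or more time steps, than neurons per layer. For feed-forward networks the error this incurs is well understood. It is governed by the ratio of depth to width, and it makes gradient norms log-normal.

For LSTMs, the infinite-width theory is due to Gilboa et al. (2019). One part of their analysis has no feed-forward counterpart. They observe that the stationary cell state is a *perpetuity*, and they point to Goldie (1991) for its heavy tails. They then compute with it by sampling. Heavy tails would also matter for a different reason: they slow the convergence of averages over neurons, on which the whole theory rests. This suggests a question. *Which variables of an LSTM are heavy-tailed, and what do these tails do at finite width?*

In this work we answer it for the LSTM, the peephole LSTM and the GRU without reset gate. The cell state is light-tailed, because it is multiplied at each step by a forget gate $F<1$. A coordinate of the gradient, measured against the norm of the whole gradient, is multiplied by $F/\sqrt\chi$. When $\chi<1$ this factor can exceed one. A neuron whose gate stays open for long enough then takes over a finite fraction of the gradient.

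We show that these rare events determine the leading finite-width correction whenever
$$\mathbb E F^4>\chi^2 ,$$
and we find their limit law. The result concerns the full nonlinear network. It also gives an exact equation for $\chi$ in the standard LSTM, where Gilboa et al. use an approximation.

## 2 Background and related work

### 2.1 Mean field analysis of gated networks

Chen et al. (2018) and Gilboa et al. (2019) extended the signal propagation theory of Schoenholz et al. (2017) to gated cells with untied weights. Can et al. (2020) studied the Jacobian spectrum of such cells with tied weights. Clark (2026) derived the Lyapunov spectrum of a random recurrent network by a cavity calculation. These theories all describe the infinite-width limit.

### 2.2 Perpetuities

A solution of $X\overset d=MX+B$ has a power-law tail under conditions that require $|M|>1$ with positive probability (Kesten, 1973; Goldie, 1991). If $|M|<1$ and $B$ is bounded, the tails are thin (Goldie and Grübel, 1996; Alsmeyer et al., 2009). Our statement about the cell state is an instance of this known fact. Partial sums of heavy-tailed recursions of this type have stable limits (Bartkiewicz et al., 2011), and Pareto laws arise by a similar mechanism in growth models with mean field redistribution (Bouchaud and Mézard, 2000).

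### 2.3 Corrections at finite width

Hanin and Nica (2020) proved that gradient norms in ReLU networks are log-normal when depth is proportional to width. Li et al. (2021) obtained log-Gaussian behavior for residual networks, and Caesar (2026) studied the $1/N$ shift of the feed-forward growth rate. Seleznova (2026) showed that infinite-width predictions for *linear* recurrences with *tied* weights last for $\sqrt N$ steps. In these works the exponent does not vary with the hyperparameters.

The closest precursor of our result is in the physics of globally coupled maps. Following Takeuchi et al. (2011), Velasco et al. (2021) studied a linear model with independent positive multipliers. They predicted that its Lyapunov exponent has a correction of order $N^{-\min(\alpha-1,1)}$, where $\alpha$ is the tail index of the Lyapunov vector. The link between this exponent and a tail index is theirs. Their argument is heuristic, as it assumes that the components are independent, and it gives no limit law. Our theorem is rigorous, allows couplings of both signs and gates driven by the network itself, and determines both the constant and the law.

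## 3 Notation

Vectors and matrices are bold, $\circ$ is the entrywise product and $\sigma$ is the sigmoid. We write $\langle x\rangle=\frac1N\sum_jx_j$ for an average over neurons, and omit the neuron index $j$ from identities that hold for every neuron. A subscript $c$ on a function denotes its derivative in $c$, and $\nabla$ is the gradient in the pre-activations. The $L^p$ norm of a random variable is $\|\cdot\|_p$. Constants $C$ depend on the hyperparameters but not on $N$ or $t$.

## 4 Finite-width analysis of signal propagation

### 4.1 Model description and important assumptions

For gates $k$ in a set $K$, let
$$\mathbf u_k^t=\mathbf W_k^t\mathbf h^{t-1}+\mathbf U_k^t\mathbf z^t+\mathbf b_k^t,\qquad \mathbf c^t=\sigma(\mathbf u_f^t)\circ\mathbf c^{t-1}+\phi(\mathbf u^t),\qquad \mathbf h^t=\psi(\mathbf c^t,\mathbf u^t).\tag{1}$$
The functions $\phi$ and $\psi$ act entrywise and are given by one column of the following table.

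| | LSTM | peephole LSTM | GRU without reset gate |
|---|---|---|---|
| $K$ | $\{i,f,r,o\}$ | $\{i,f,r\}$ | $\{f,r\}$ |
| $\phi(u)$ | $\sigma(u_i)\tanh u_r$ | $\sigma(u_i)\tanh u_r$ | $(1-\sigma(u_f))\tanh u_r$ |
| $\psi(c,u)$ | $\sigma(u_o)\tanh c$ | $c$ | $c$ |

We abbreviate $\mathsf c(c,u)=\sigma(u_f)c+\phi(u)$ and $\mathsf h(c,u)=\psi(\mathsf c(c,u),u)$.

The inputs are arbitrary deterministic vectors with $|\mathbf z^t|^2=NR$. The entries of $\mathbf W_k^t$, $\mathbf U_k^t$, $\mathbf b_k^t$ have laws $\mathcal N(0,\sigma_k^2/N)$, $\mathcal N(0,\nu_k^2/N)$, $\mathcal N(\mu_k,\rho_k^2)$, with every $\sigma_k>0$. All of them are independent, also across time. This *untied* model is the one in which the cell state is a perpetuity.

Put $\Sigma_k(Q)^2=\sigma_k^2Q+\nu_k^2R+\rho_k^2$ and $u_k(Q,\xi)=\mu_k+\Sigma_k(Q)\xi_k$. Let $\xi^t,\gamma^t$, $t\in\mathbb Z$, be independent standard Gaussian vectors in $\mathbb R^K$. The *mean field neuron* is the stationary process
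$$\bar u^t=u(Q^*,\xi^t),\qquad \bar c^t=\mathsf c(\bar c^{t-1},\bar u^t),\qquad \bar h^t=\psi(\bar c^t,\bar u^t),\qquad F_t=\sigma(\bar u_f^t),$$
where $Q^*>0$ is a fixed point, meaning that $Q^*=\mathbb E(\bar h^t)^2$.

We start the network from independent copies $(c_j^0,u_j^0)$ of $(\bar c^0,\bar u^0)$, with $\mathbf h^0=\psi(\mathbf c^0,\mathbf u^0)$. For an independent readout $\mathbf a\sim\mathcal N(0,\mathbf I)$, our object is the mean square gradient
$$G_T=\frac1N\left|\nabla_{\mathbf c^0}\,(\mathbf a\cdot\mathbf h^T)\right|^2,$$
with $\mathbf u^0$ held fixed.

### 4.2 The mean field rate

Differentiating along the recursion of one mean field neuron, define for $m\ge1$
$$\ell_m=\sum_k\sigma_k^2\,\mathbb E\Big(\frac{\partial\bar h^m}{\partial\bar u_k^1}\Big)^2,\qquad \beta_m=\frac12\sum_k\sigma_k^2\,\mathbb E\,\frac{\partial^2(\bar h^m)^2}{\partial(\bar u_k^1)^2}.$$

**Lemma 1.** *We have $\ell_m\asymp(\mathbb EF^2)^m$ and $|\beta_m|\le Cm(\mathbb EF)^m$. Hence there is a unique $\chi>\mathbb EF^2$ such that*
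$$\sum_{m\ge1}w_m=1,\qquad w_m=\ell_m\chi^{-m}.\tag{2}$$

*Proof.* See Appendix A. ∎

When $\psi=c$, equation (2) gives $\chi=\mathbb EF^2+\ell_1$. This is the mean squared singular value of the one-step Jacobian computed by Gilboa et al. For the standard LSTM, (2) replaces their approximate formula.

Our only further assumption is that the fixed point is linearly stable, with a margin when $\chi<1$:
$$\sum_{m\ge1}\beta_mz^m\ne1\quad\text{for all complex }|z|\le\max(1,\chi^{-1/2}).\tag{S}$$
When $\psi=c$, (S) says that the linearized map for the first two moments of the state has spectral radius below $\min(1,\sqrt\chi)$. At a stable fixed point, it therefore follows from the working assumption of Gilboa et al. that these moments relax faster than correlations do. Section 5 verifies (S) for small recurrent weights in all three cells.

### 4.3 Where the heavy tails are

Let $A_t=F_t/\sqrt\chi$, so that $\mathbb EA^2<1$. If $\chi<1$, then $A>1$ with positive probability, and there is a unique $\kappa>1$ with
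$$\mathbb EA^{2\kappa}=1.\tag{3}$$
If $\chi\ge1$, we set $\kappa=\infty$. In either case $\mathbb EA^{2p}<1$ for $0<p<\kappa$, and $\kappa<2$ exactly when $\mathbb EF^4>\chi^2$.

Two variables describe the derivatives of one neuron. The first is the discounted influence of its cell state on its future outputs,
$$V=\sum_{m\ge1}\chi^{-m}\Big(\frac{\partial\bar h^m}{\partial\bar c^0}\Big)^2=\sum_{m\ge1}A_1^2\cdots A_m^2\,\psi_c(\bar c^m,\bar u^m)^2 .$$
We write $V(c)$ for the same sum when the recursion starts from the value $c$, and $v(c)=\mathbb EV(c)$. The second is the stationary solution of
$$Y^t=A_tY^{t-1}+\eta^t,\qquad \eta^t=\chi^{-1/2}\sum_k\sigma_k\gamma_k^t\,\partial_{u_k}\mathsf c(\bar c^{t-1},\bar u^t).$$
Lemma 7 shows that $Y$ describes the coordinates of a normalized perturbation in the finite network.

**Proposition 2.**

*(a) The cell state satisfies $\mathbb Ee^{s|\bar c|}<\infty$ for all $s$.*

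*(b) If $\chi\ge1$, then $V$ and $Y$ have all moments. If $\chi<1$, there are constants $C_V,C_Y\in(0,\infty)$ such that, for every $c$,*
$$\mathbb P(V(c)>x)\sim C_Vx^{-\kappa},\qquad \mathbb P(Y^2>x)\sim C_Yx^{-\kappa}\qquad(x\to\infty).$$

*Proof.* See Appendix A, which also gives formulas for both constants. ∎

### 4.4 Backwards signal propagation at finite width

Put
$$\bar m=\sum_{m\ge1}mw_m,\qquad C_0=\frac{\mathbb E[\psi_c(\bar c^0,\bar u^0)^2+V]}{\bar m},\qquad \mathcal R_T=\frac{G_T}{C_0\chi^T}.$$
The mean field prediction is $\mathcal R_T\approx1$. When $\psi=c$ we have $C_0=1$. For $\kappa<2$, define
$$\Psi(\zeta)=\frac{\Gamma(\kappa-\zeta)}{\Gamma(-\zeta)},\qquad \theta=\kappa^2\,\Gamma(-\kappa)\,\mathbb E[A^{2\kappa}\log A^2]\,\frac{C_VC_Y}{\bar m^{\kappa}}>0 .$$

**Theorem 3.** *Assume (S), and let $N\to\infty$ with $\log^3N\le T\le N$.*

*(a) If $T\le N^{\min(\kappa,2)-1-\epsilon}$ for some $\epsilon>0$, then $\mathcal R_T\to1$ in probability.*

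*(b) If $\kappa<2$ and $T/N^{\kappa-1}\to\tau\in[0,\infty)$, then for every imaginary $\zeta$,*
$$\mathbb E\,\mathcal R_T^{\zeta}\longrightarrow\exp\big(\tau\theta\,\Psi(\zeta)\big).$$

*(c) If $\kappa<2$ and $T/N^{\kappa-1}\to\infty$, then*
$$\frac1T\log G_T=\log\chi-\big(\theta\,\Gamma(\kappa)+o_{\mathbb P}(1)\big)N^{1-\kappa}.$$

*Proof.* See Appendices B and C. ∎

Two integrations by parts give
$$\Psi(\zeta)=\frac1{\Gamma(-\kappa)}\int_0^\infty\big((1+x)^\zeta-1-\zeta x\big)\frac{dx}{x^{1+\kappa}}.$$
The limit in (b) is thus the value at time $\tau$ of a multiplicative martingale with no Gaussian part. It jumps by factors $1+x$ at a rate proportional to $x^{-1-\kappa}dx$. For $\tau>0$ it has mean one and infinite variance. At $\kappa=2$ the formula for $\Psi$ becomes $\zeta(\zeta-1)$, the exponent of a log-normal martingale.

The scale $N^{\kappa-1}$ has a simple interpretation. Each of the $N$ neurons has $Y^2$ of order $N$ with probability of order $N^{-\kappa}$, so some neuron takes over about once every $N^{\kappa-1}$ steps.

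The proof does not follow these events one by one. We weight each squared coordinate of a perturbation by that neuron's *future* influence $V$. One time step then changes a sum of conditionally independent terms, and its effect can be computed by replacing one term at a time. This is an application of the perturbed test function method (Kushner, 1984) combined with Lindeberg's replacement argument.

## 5 Consequences for initialization

Gilboa et al. approach dynamical isometry by making the recurrent weights small and the forget bias large. The first of these steps can produce the heaviest possible tails.

**Corollary 4.** *Fix $\mu_k,\nu_k,\rho_k$ with $\nu_k^2R+\rho_k^2>0$ for all $k$, and let $\max_k\sigma_k\to0$. Then there are fixed points $Q^*$ for which (S) eventually holds, $\chi/\mathbb EF^2\to1$ and $\kappa\to1$.*

*Proof.* See Appendix A. ∎

Taking $\mu_f$ large before shrinking the weights makes $\chi$ as close to one as desired. So for every $\epsilon>0$ there are initializations with $1-\epsilon<\chi<1$ whose mean field prediction fails before $T=N^\epsilon$. At exact criticality, on the other hand, $\kappa=\infty$, and under (S) the prediction holds up to $T=N^{1-\epsilon}$.

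Among initializations with the same $\chi<1$, the inequality
$$\mathbb E\,\sigma(u_f)^4\le\chi^2$$
singles out those for which the theory remains accurate up to nearly linear length. Given $Q^*$ and $\chi$, checking it takes one Gaussian integral. The particular critical initializations used in the experiments of Gilboa et al. have $\nu_f=\rho_f=0$, so Corollary 4 does not apply to them.

## 6 Discussion

We have located the heavy tails of a wide LSTM in its derivatives, and shown that they change both the scale and the law of the finite-width correction. The anomalous regime lies in the ordered phase. It therefore describes the fluctuations and the decay rate of a gradient that is itself exponentially small in $T$.

Our results are asymptotic at fixed hyperparameters, and we report no simulations. The constant $\theta$ depends on the hyperparameters, and convergence may be slow when $\kappa$ is near one. For $\kappa\ge2$ we do not determine the limit law, though we expect it to be log-normal. Tied weights and the reset gate of the GRU are not covered. It would also be of interest to describe the top singular vectors of the end-to-end Jacobian at length $N^{\kappa-1}$.

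# Appendices

## A The mean field neuron

In all three cells $|\phi|\le1$ and $0<\psi_c\le1$. All $c$-derivatives of $\psi_c$ are bounded, and $1/\psi_c\le Ce^{C(|c|+|u|)}$.

**Proof of Proposition 2(a).** Let $s>0$. Since $F<1$, dominated convergence gives $\mathbb Ee^{-s(1-F)|c|}\to0$ as $|c|\to\infty$. Hence
$$\mathbb Ee^{s|\mathsf c(c,\bar u)|}\le e^{s}e^{s|c|}\,\mathbb Ee^{-s(1-F)|c|}\le\tfrac12e^{s|c|}+C_s .$$
Iterate from $c=0$ and apply Fatou's lemma. ∎

**Proof of Lemma 1.** For $m\ge2$,
$$\frac{\partial\bar h^m}{\partial\bar u_k^1}=\psi_c(\bar c^m,\bar u^m)\,F_m\cdots F_2\,\partial_{u_k}\mathsf c(\bar c^0,\bar u^1).$$
This gives the upper bound on $\ell_m$.

For the lower bound, reweight each of $\bar u^2,\dots,\bar u^m$ by $F^2/\mathbb EF^2$. They remain i.i.d. with $F<1$, so $\mathbb E|\bar c^m|$ stays bounded in $m$. Under the new law, each of $\psi_c(\bar c^m,\bar u^m)$ and $\partial_{u_r}\mathsf c(\bar c^0,\bar u^1)$ therefore exceeds a fixed positive constant with probability at least $3/4$. The lower bound follows, and clearly $\ell_1>0$. The series in (2) thus decreases continuously from $\infty$ to $0$ as $\chi$ increases from $\mathbb EF^2$.

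Finally, the first two derivatives of $\bar h^m$ in $\bar u^1$ are at most $C(1+|\bar c^0|)^2F_2\cdots F_m$, and $|\bar h^m|\le|\bar c^0|+m$. This bounds $\beta_m$. ∎

**Proof of Proposition 2(b).** Let
$$U=1+\sum_{m\ge1}A_1^2\cdots A_m^2,\qquad U'=\sum_{m\ge1}A_1^2F_1\cdots A_m^2F_m\le U .$$
Then
$$V(c)\le U,\qquad |V(c)-V(c')|\le C|c-c'|U'.\tag{4}$$
By the Minkowski and Hölder inequalities, $U$ and $Y^2$ lie in $L^p$ for all $p<\kappa$. This settles the case $\chi\ge1$. If $\chi<1$, then $\mathbb E(A^2F)^\kappa<1$, so $U'\in L^p$ for some $p>\kappa$.

We use the following form of Goldie's implicit renewal theorem (Goldie, 1991, Theorem 2.3 and Lemma 9.4). Let $M>0$ be bounded, with $\log M$ non-arithmetic and $\mathbb EM^\kappa=1$. Let $X,X'\ge0$ have the same law, with $X'$ independent of $M$ and $\mathbb E|X^\kappa-(MX')^\kappa|<\infty$. Then
$$x^\kappa\,\mathbb P(X>x)\to\frac{\mathbb E[X^\kappa-(MX')^\kappa]}{\kappa\,\mathbb E[M^\kappa\log M]}.$$
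We take $M=A_1^2$ and write $\mathfrak d=\mathbb E[A^{2\kappa}\log A^2]>0$.

For $Y$, take $X=(Y^1)^2$ and $X'=(Y^0)^2$. The difference is at most $C|\eta^1|(|Y^0|+|\eta^1|)^{2\kappa-1}$, which is integrable. So
$$C_Y=\frac{\mathbb E\big[|Y^1|^{2\kappa}-|A_1Y^0|^{2\kappa}\big]}{\kappa\mathfrak d}.\tag{5}$$
This is positive by Jensen's inequality, because $\eta^1$ is a nondegenerate centered Gaussian given $(Y^0,\bar c^0,\bar u^1)$.

For $V$, let $\tilde\pi$ be the stationary law of the cell state when each $\bar u^t$ is reweighted by $A_t^{2\kappa}$. It has all moments. Draw $c,c'$ independently from $\tilde\pi$ and put $c^1=\mathsf c(c,\bar u^1)$. Let $V^1(\cdot)$ be $V(\cdot)$ shifted by one time step, and take
$$X=V(c)=A_1^2\big(\psi_c(c^1,\bar u^1)^2+V^1(c^1)\big),\qquad X'=V^1(c').$$
By (4), the difference is at most $C(1+|c^1-c'|)(1+U')U^{\kappa-1}$, with $U$ and $U'$ shifted. This is integrable by Hölder's inequality.

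Let $\tilde{\mathbb E}$ denote expectation with only $\bar u^1$ reweighted by $A_1^{2\kappa}$. Under $\tilde{\mathbb E}$, the variables $c^1$ and $c'$ are i.i.d. and independent of $V^1(\cdot)$. The integrable variable $V^1(c^1)^\kappa-V^1(c')^\kappa$ therefore has mean zero, and
$$C_V=\frac{\tilde{\mathbb E}\big[(\psi_c(c^1,\bar u^1)^2+V^1(c^1))^\kappa-V^1(c^1)^\kappa\big]}{\kappa\mathfrak d}>0 .$$
By (4), changing the starting point changes $V$ by a variable in $L^p$ with $p>\kappa$. So the same tail holds for every fixed $c$. The argument with $\psi_c\equiv1$ also shows that $\mathbb P(U>x)\le Cx^{-\kappa}$. ∎

**Proof of Corollary 4.** Let $\varsigma=\max_k\sigma_k^2$. As $\varsigma\to0$, the continuous map $Q\mapsto\mathbb E\bar h^2$ converges locally uniformly to a positive constant. It therefore has fixed points converging to that constant.

The proof of Lemma 1 gives $\ell_m\le C\varsigma(\mathbb EF^2)^m$ and $|\beta_m|\le C\varsigma m(\mathbb EF)^m$, with $C$ independent of $\varsigma$. The first bound and (2) give $\chi/\mathbb EF^2\to1$, so eventually $\chi<1$. The limiting law of $F$ is nondegenerate, so $\mathbb EF/\sqrt\chi$ stays bounded away from one. Hence $\sum_m|\beta_m|\chi^{-m/2}\to0$, which implies (S). For each $p>1$, the limit of $\mathbb EA^{2p}$ is $\mathbb EF^{2p}/(\mathbb EF^2)^p>1$. So eventually $\kappa<p$. ∎

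## B Auxiliary lemmas and proofs

### B.1 Coupling and conventions

Define the rescaled perturbations
$$\mathbf x^t=\chi^{-t/2}\frac{\partial\mathbf c^t}{\partial\mathbf c^0}\mathbf a,\qquad \mathbf e^t=\chi^{-t/2}\frac{\partial\mathbf h^t}{\partial\mathbf c^0}\mathbf a,$$
and the averages
$$Q_t=\langle(h^t)^2\rangle,\qquad q_t=Q_t-Q^*,\qquad n_t=\langle(e^t)^2\rangle,\qquad\omega_t=\langle h^te^t\rangle .$$
A square matrix and its transpose have the same singular values, so $G_T\chi^{-T}$ has the same law as $n_T$. We study $n_T$.

With $\mathbf g_k^{t+1}=\mathbf W_k^{t+1}\mathbf e^t$, and derivatives evaluated at $(c^t,u^{t+1})$,
$$x^{t+1}=\chi^{-1/2}(\mathsf c_c\,x^t+\nabla\mathsf c\cdot g^{t+1}),\qquad e^{t+1}=\chi^{-1/2}(\mathsf h_c\,x^t+\nabla\mathsf h\cdot g^{t+1}).\tag{6}$$
Given the past, the pairs $(u^{t+1}_{k,j},g^{t+1}_{k,j})$ are independent and Gaussian. Their variances are $\Sigma_k(Q_t)^2$ and $\sigma_k^2n_t$, and their covariance is $\sigma_k^2\omega_t$. We may therefore realize the process exactly as
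$$u^{t+1}=u(Q_t,\xi^{t+1}),\qquad g_k^{t+1}=\frac{\sigma_k^2\omega_t}{\Sigma_k(Q_t)}\xi_k^{t+1}+\sigma_k\Big(n_t-\frac{\sigma_k^2\omega_t^2}{\Sigma_k(Q_t)^2}\Big)^{1/2}\gamma_k^{t+1},\tag{7}$$
where each neuron has its own noise $(\xi^t,\gamma^t)_{t\in\mathbb Z}$. The same noise drives an independent mean field copy of each neuron, with $(\bar c^0,\bar u^0)=(c^0,u^0)$. Let $\mathcal F_t$ be generated by $\mathbf a$ and the noise up to time $t$, and let $\mathbb E_t$ be the conditional expectation given $\mathcal F_t$.

**Domination.** An event is *overwhelming* if it fails with probability smaller than every power of $N$. Following Erdős et al. (2013), we write $X\prec X'$ or $X=O_\prec(X')$ if, for every $\epsilon>0$, the bound $|X|\le N^\epsilon X'$ holds overwhelmingly, uniformly over neurons and times $0\le t\le N$. When such a bound is asserted on an event, only failures on that event are counted. Variables with uniformly bounded moments of every order are $\prec1$. This includes $e^{C|\bar c^t|}$, $e^{C|\xi^t|}$ and $\sum_mF_t\cdots F_{t-m+1}$.

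**Averages.** For i.i.d. centered variables $X_j$ we use the Marcinkiewicz–Zygmund inequality and that of von Bahr and Esseen (1965):
$$\|\langle X\rangle\|_p\le C_pN^{-1/2}\|X\|_p\quad(p\ge2),\qquad \mathbb E|\langle X\rangle|^p\le2N^{1-p}\langle\mathbb E|X|^p\rangle\quad(1\le p\le2).\tag{8}$$
The second needs only independence.

A smooth function of $(c,u)$ is *tame* if it and each of its derivatives are bounded by some $C(1+|c|)^C$. The functions $\mathsf c,\mathsf h,\psi$ are tame. So is $v$, all of whose derivatives are bounded because $\mathbb EA^2<1$.

**Exponents.** Put $\kappa_*=\min(\kappa,2)$, $\delta=(\kappa_*-1)/10$ and $t_0=\lceil\log^2N\rceil$. Fix any $r\in(\kappa_*-\delta/2,\kappa_*)$, so that $r-1>9\delta$.

**Mean field coefficients.** Let $\partial/\partial Q_{t-m}$ denote differentiation through $\bar u^{t-m+1}=u(Q,\xi^{t-m+1})$ at $Q=Q^*$. For $m\ge1$ define
$$J_m^t=\chi^{-m/2}\sum_k\sigma_k\gamma_k^{t-m+1}\frac{\partial\bar h^t}{\partial\bar u_k^{t-m+1}},\qquad \dot J_m^t=2\chi^{-m/2}\frac{\partial\bar h^t}{\partial Q_{t-m}},\qquad J_*^t=\chi^{-t/2}\frac{\partial\bar h^t}{\partial\bar c^0}\,a .$$
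Define $I_m^t,\dot I_m^t,I_*^t$ in the same way with $\bar c^t$ in place of $\bar h^t$. Then $Y^t=\sum_mI_m^t$. Independence of the $\gamma$'s and Gaussian integration by parts give
$$\mathbb EJ_m^tJ_{m'}^t=w_m\mathbf 1_{m=m'},\qquad \mathbb E\bar h^tJ_m^t=\mathbb E\bar h^tJ_*^t=0,\qquad \mathbb E\bar h^t\dot J_m^t=\chi^{-m/2}\beta_m .$$
They also give
$$1+\mathbb E[v(\bar c^0)(Y^0)^2]=1+\sum_{m,m'\ge1}w_{m+m'}=\bar m.\tag{9}$$

Each coefficient of lag $m$ is bounded by $A_t\cdots A_{t-m+2}$ times a variable whose moments are bounded uniformly in $m$. This remains true after multiplication by a tame function, and we count $J_*^t$ and $I_*^t$ as having lag $t+1$. By Hölder's inequality, the $L^{2r}$ norm of such a product is $O(\varrho^m)$, where $\varrho=\|A\|_{2r'}<1$ for a fixed $r'\in(r,\kappa_*)$.

**Convolution equations.** The equation $y_t=\sum_{m=1}^tb_my_{t-m}+f_t$ is solved by $y_t=\sum_{m=0}^t\mathsf k_mf_{t-m}$, where $\sum_m\mathsf k_mz^m=(1-\sum_mb_mz^m)^{-1}$.

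- For $b_m=\beta_m$ and for $b_m=\chi^{-m/2}\beta_m$, Lemma 1 and (S) show that $\mathsf k_m$ decays geometrically.
- For $b_m=w_m>0$, the only pole in the closed unit disk is a simple pole at $z=1$. So $\mathsf k_m-\mathsf k_{m-1}$ decays geometrically.

Fix $\lambda>1$ such that these three sequences, and $\varrho^m$, are $O(\lambda^{-4m})$. Then the envelope
$$\mathcal A^t=\sum_{m\ge0}\lambda^{3m}A_t\cdots A_{t-m+1}\ge1$$
lies in $L^{2r}$ and is i.i.d. across neurons.

### B.2 The forward pass

**Lemma 5.** *The quantities $q_t$, $c^t-\bar c^t$ and $u^t-\bar u^t$ are $O_\prec(N^{-1/2})$. For tame $\Phi$, the fluctuation $S_t=\langle\Phi(c^t,u^t)\rangle-\mathbb E\Phi(\bar c^t,\bar u^t)$ satisfies*
$$S_t\prec N^{-1/2},\qquad\sum_{t<T}S_t=O_{\mathbb P}(\sqrt{T/N})+O_\prec(T/N).$$

*Proof.* The inductions below are deterministic on one overwhelming event, on which the mean field quantities involved obey their $\prec$ bounds.

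Let $\hat q_t=\max_{t'<t}|q_{t'}|$, with $\hat q_0=0$, and suppose that $\hat q_t\le N^{-1/4}$. We have
$$c^t-\bar c^t=F_t(c^{t-1}-\bar c^{t-1})+\big[\mathsf c(c^{t-1},u^t)-\mathsf c(c^{t-1},\bar u^t)\big],$$
and the bracket is at most $C(1+|c^{t-1}|)|\xi^t||q_{t-1}|$. Since $\sum_mF_t\cdots F_{t-m+1}\prec1$, induction gives $c^t-\bar c^t\prec\hat q_t$. Expanding the bracket to first order then gives
$$\Phi(c^t,u^t)=\Phi(\bar c^t,\bar u^t)+\sum_{m=1}^tq_{t-m}\frac{\partial\Phi(\bar c^t,\bar u^t)}{\partial Q_{t-m}}+O_\prec(\hat q_t^2).$$

The coefficients in this sum are i.i.d. across neurons, and each of their $L^p$ norms decays geometrically in $m$. Let $\beta_m(\Phi)$ be their means, and let $\bar S_t=\langle\Phi(\bar c^t,\bar u^t)\rangle-\mathbb E\Phi\prec N^{-1/2}$. By (8),
$$S_t=\bar S_t+\sum_{m=1}^t\beta_m(\Phi)q_{t-m}+O_\prec(\hat q_t^2+N^{-1/2}\hat q_t).$$
For $\Phi=\psi^2$ we have $S_t=q_t$ and $\beta_m(\Phi)=\beta_m$. Solving this convolution equation gives $q_t\prec N^{-1/2}$, which closes the induction on $\hat q_t\le N^{-1/4}$.

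Each $S_t$ is now a geometrically weighted sum of terms of the type $\bar S_{t'}$, up to an error $O_\prec(1/N)$. The covariances of $\Phi(\bar c^t,\bar u^t)$ decay geometrically, because $\partial\bar c^t/\partial\bar c^0=F_t\cdots F_1$. So the sum of $\bar S_{t'}$ over an interval of length at most $T$ has variance $O(T/N)$. ∎

### B.3 The perturbation cannot decay faster than predicted

Let $D_t=n_t+\langle(x^t)^2\rangle$, and let $T_\omega$ be the first time at which $|\omega_t|>N^{-\delta}\sqrt{n_t}$. For $t<T_\omega$, equation (7) and Lemma 5 give
$$g_k^{t+1}=\sigma_k\sqrt{n_t}\,\gamma_k^{t+1}+2\omega_t\,\partial_Qu_k(Q^*,\xi^{t+1})+O_\prec(N^{-\delta}|\omega_t|).\tag{10}$$

**Lemma 6.** *For $0\le m\le t\le T_\omega$ we have $D_{t-m}\prec\lambda^mn_t$.*

*Proof.* By (6), $D_t\prec D_{t-1}$. Fix an integer $L\ge1$, let $t\ge L$, and put $P=\chi^{-L/2}\partial\bar h^t/\partial\bar c^{t-L}$. Unrolling (6) for $L$ steps gives
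$$e^t=Px^{t-L}+\sum_{m=1}^L\sqrt{n_{t-m}}\,J_m^t+\mathrm{err},\qquad\langle\mathrm{err}^2\rangle\prec N^{-2\delta}D_{t-L}.$$
By (8), $\langle J_m^tJ_{m'}^t\rangle=w_m\mathbf 1_{m=m'}+O_\prec(N^{-1/2})$. Given $\mathcal F_{t-L}$ and all the $\xi$'s, the average $\langle Px^{t-L}J_m^t\rangle$ is a centered Gaussian with variance $\prec D_{t-L}/N$. Therefore
$$n_t=\langle P^2(x^{t-L})^2\rangle+\sum_{m=1}^Lw_mn_{t-m}+O_\prec(N^{-\delta}D_{t-L}).\tag{11}$$

Take $L=1$. Since $1/P\prec1$ and $w_1>0$, we get $D_{t-1}\prec n_t$. We also have $D_0\prec n_0$, since $e^0=\psi_cx^0$. It follows that $D_{t-m}\prec n_t$ for each fixed $m\ge0$.

Now choose $L$ with $\sum_{m\le L}w_m\lambda^m>1$. The error in (11) is $O_\prec(N^{-\delta}n_t)$, so overwhelmingly
$$\lambda^tn_t\ge\min_{1\le m\le L}\lambda^{t-m}n_{t-m}\qquad(L\le t\le T_\omega).$$
Given $t'\le t$, iterate this inequality until reaching a time $t''\in[t',t'+L)$. Then $\lambda^{t'}D_{t'}\prec\lambda^{t''}n_{t''}\le\lambda^tn_t$. ∎

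### B.4 Overlaps and a law of large numbers

**Lemma 7.** *Fix finitely many tame functions $\varphi(c)$. There are $\mathcal F_t$-measurable variables $B_t\ge1$ and $\mathsf r_t\ge0$ such that*
$$\|B_t\|_{2r}\le C,\qquad\mathbb E\,\mathsf r_t\le CN^{1/r-1},$$
*and the event $\mathcal B=\{\max_{t\le N}B_t\le N^{1/2-2\delta}\}$ has probability $1-o(1)$. On $\mathcal B$, overwhelmingly $T_\omega>N$, and*
$$|\omega_t|+|\langle\varphi(c^t)x^t\rangle|\prec N^{-1/2}B_t\sqrt{n_t},\qquad x^t\prec\sqrt{n_t}\,\mathcal A^t.\tag{12}$$
*For $t\ge3t_0$, also on $\mathcal B$,*
$$\frac{x^t}{\sqrt{n_t}}-Y^t\prec\mathsf r_t\mathcal A^t,\qquad \frac{\langle\varphi(c^t)(x^t)^2\rangle}{n_t}-\mathbb E[\varphi(\bar c^0)(Y^0)^2]\prec\mathsf r_t.\tag{13}$$

*Proof. Step 1: expansion.* Let $t\le T_\omega$, and put $\Omega_t=\max_{0\le m\le t}\lambda^{-m}|\omega_{t-m}|$.

The function $\log\sigma$ is Lipschitz. By Lemma 5, a product of $m$ true forget gates therefore equals the mean field product times $\exp(O_\prec(mN^{-1/2}))=1+O_\prec(\lambda^mN^{-1/2})$. Unroll (6) back to time $0$, using (10) and Lemma 6. For the initial term, use $1\prec D_0\prec\lambda^tn_t$. This gives
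$$e^t=J_*^t+\sum_{m=1}^t\big(\sqrt{n_{t-m}}\,J_m^t+\omega_{t-m}\dot J_m^t\big)+O_\prec\big((N^{-1/2}\sqrt{n_t}+N^{-\delta}\Omega_t)\,\mathcal A^t\big).\tag{14}$$
The same formula holds for $x^t$, with $I$ in place of $J$. Unrolling also gives the second bound in (12) directly.

*Step 2: overlaps.* For an average of i.i.d. terms, write $[X]=\sqrt N\,|\langle X\rangle-\mathbb EX|$. Let $B_t^0$ be
$$1+[\mathcal A^t]+\lambda^t[\bar h^tJ_*^t]+\sum_{m\ge1}\lambda^m\big([\bar h^tJ_m^t]+[\bar h^t\dot J_m^t]\big),$$
plus the analogous terms with $(\varphi(\bar c^t),I)$ in place of $(\bar h^t,J)$. Put $B_t=\max_{0\le m\le t}\lambda^{-m/2}B^0_{t-m}$. By (8), $\|B_t\|_{2r}\le C$. Markov's inequality and a union bound give
$$\mathbb P(\mathcal B^c)\le CN^{1-r+4r\delta}\le CN^{-\delta}.$$

Work on $\mathcal B$, where $\langle\mathcal A^t\rangle\le C$. Replacing $h^t$ by $\bar h^t$ in $\omega_t$ costs $O_\prec(N^{-1/2}\sqrt{n_t})$. Multiplying (14) by $\bar h^t$ and averaging therefore gives
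$$\omega_t=\sum_{m=1}^t\chi^{-m/2}\beta_m\,\omega_{t-m}+f_t,\qquad f_t\prec N^{-1/2}B_t^0\sqrt{n_t}+N^{-\delta}\Omega_t .$$
Solving this equation and applying Lemma 6, we obtain
$$\Omega_t\le C\max_m\lambda^{-m}|f_{t-m}|\prec N^{-1/2}B_t\sqrt{n_t}+N^{-\delta}\Omega_t .$$
The last term can be absorbed on the left. Hence $\Omega_t\prec N^{-1/2}B_t\sqrt{n_t}\le N^{-2\delta}\sqrt{n_t}$ for all $t\le\min(T_\omega,N)$, and overwhelmingly $T_\omega>N$. Multiplying the expansion of $x^t$ by $\varphi(\bar c^t)$ and averaging gives the rest of (12).

*Step 3: the norm varies slowly.* From here on, $\mathsf r_t$ denotes a nonnegative $\mathcal F_t$-measurable variable with mean $O(N^{1/r-1})$, which may be enlarged finitely many times.

For $t\ge t_0$ the initial term in (14) is negligible, and
$$e^t=\sum_{m=1}^t\sqrt{n_{t-m}}\,J_m^t+O_\prec\big(N^{-1/2}B_t\sqrt{n_t}\,\mathcal A^t\big),\tag{15}$$
and likewise for $x^t$. Write $n_t=\sum_{m=1}^tw_mn_{t-m}+f_t'$. Lemma 6 gives $f_t'\prec n_t$ for all $t$. For $t\ge t_0$, combine this with the square of (15) to get $f_t'\prec\mathsf r_tn_t$, where
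$$\mathsf r_t=N^{-1/2}B_t\langle(\mathcal A^t)^2\rangle^{1/2}+\sum_{m,m'}\lambda^{m+m'}\big|\langle J_m^tJ_{m'}^t\rangle-w_m\mathbf 1_{m=m'}\big| .$$
This variable has the required mean, by (8) with $p=r$.

Now $n_t-n_{t-1}=\sum_m(\mathsf k_m-\mathsf k_{m-1})f'_{t-m}$, with coefficients $O(\lambda^{-4m})$. By Lemma 6, $n_t-n_{t-1}\prec\mathsf r_tn_t$ for $t\ge2t_0$. Consequently, for $t\ge3t_0$,
$$\big|\sqrt{n_{t-m}/n_t}-1\big|\le|n_{t-m}/n_t-1|\prec\lambda^{2m}\mathsf r_t\qquad(1\le m\le t).$$
For $m\le t_0$ this follows by telescoping, and for $m>t_0$ it follows from Lemma 6.

*Step 4.* Insert the last bound into the version of (15) for $x^t$. The terms of $Y^t$ with lag $m>t$ sum to $O_\prec(\lambda^{-t}\mathcal A^t)$. This proves the first bound in (13).

Both $x^t/\sqrt{n_t}$ and $Y^t$ are $O_\prec(\mathcal A^t)$, so we may replace $\mathsf r_t$ by $\min(1,\mathsf r_t)$ in that bound. Then
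$$\langle\varphi(c^t)(x^t)^2\rangle/n_t-\langle\varphi(\bar c^t)(Y^t)^2\rangle\prec\big(\min(1,\mathsf r_t)+N^{-1/2}\big)\langle(\mathcal A^t)^2\rangle .$$
Applying (8) with $p=r$ to $\langle(\mathcal A^t)^2\rangle$ and to $\langle\varphi(\bar c^t)(Y^t)^2\rangle$ proves the second bound. ∎

### B.5 An approximate martingale

Define
$$Z_t=n_t+\langle v(c^t)(x^t)^2\rangle,\qquad\Delta_t=\mathbb E_tZ_{t+1}/Z_t-1 .$$
On $\mathcal B$ we have $n_t\le Z_t\le CD_t\prec n_t$. By (9) and (13), $Z_t/n_t=\bar m+O_\prec(\mathsf r_t)$ for $t\ge3t_0$.

**Lemma 8.** *On $\mathcal B$ we have $\Delta_t\prec N^{-\delta}$. For every $\epsilon>0$,*
$$\sum_{t<T}\log(1+\Delta_t)=O_{\mathbb P}\big(\sqrt{T/N}+N^{\epsilon-1/2}+TN^{\epsilon+1/r-3/2}\big).$$

*Proof.* Apply Gaussian integration by parts to the variables $g^{t+1}$ in (6). This gives
$$\mathbb E_tZ_{t+1}=\langle v_{Q_t}(c^t)(x^t)^2\rangle+n_t\langle b_{Q_t}(c^t)\rangle+\omega_t\langle\varphi_{Q_t}(c^t)x^t\rangle+O_\prec(\omega_t^2).$$
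Here $v_Q,b_Q,\varphi_Q$ are tame and smooth in $Q$ near $Q^*$. With $u=u(Q,\xi)$, the first two are
$$v_Q(c)=\chi^{-1}\mathbb E\big[\mathsf h_c^2+\mathsf c_c^2\,v(\mathsf c)\big],\qquad b_Q(c)=\chi^{-1}\sum_k\sigma_k^2\,\mathbb E\big[(\partial_{u_k}\mathsf h)^2+(\partial_{u_k}\mathsf c)^2v(\mathsf c)\big].$$
The definition of $V$ gives $v_{Q^*}=v$. Writing $b=b_{Q^*}$, we have $\mathbb Eb(\bar c)=\sum_mw_m=1$ by (2).

Let a dot denote $\partial_Q$ at $Q^*$. We use Lemma 7 with the functions $v$, $\dot v$ and $\varphi_{Q^*}$. By Lemma 5 and (12),
$$Z_t\Delta_t=q_t\big(\langle\dot v(c^t)(x^t)^2\rangle+n_t\langle\dot b(c^t)\rangle\big)+n_t\big(\langle b(c^t)\rangle-1\big)+O_\prec(N^{-1}B_t^2n_t).$$
So $\Delta_t\prec N^{-1/2}+N^{-1}B_t^2\prec N^{-\delta}$, and $\Delta_t^2\prec N^{-1}B_t^2$.

For $t\ge3t_0$, the bounds (13) let us replace the coefficients by constants $C_1,C_2$:
$$\log(1+\Delta_t)=C_1q_t+C_2\big(\langle b(c^t)\rangle-1\big)+O_\prec\big(N^{-1/2}\mathsf r_t+N^{-1}B_t^2\big).$$
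Sum the first two terms by Lemma 5, and the errors by Markov's inequality. The first $3t_0$ steps contribute $O_{\mathbb P}(N^{\epsilon-1/2})$. ∎

### B.6 The effect of one time step

Let $V^t(\cdot)$ be $V(\cdot)$ computed from a neuron's own future variables $\bar u^{t+1},\bar u^{t+2},\dots$. Put
$$\mathcal Z_t=n_t+\langle V^t(c^t)(x^t)^2\rangle,$$
so that $\mathbb E_t\mathcal Z_t=Z_t$. For imaginary $\zeta\neq0$, define
$$d_t=\mathbb E_t\Big[\Big(\frac{\mathcal Z_{t+1}}{(1+\Delta_t)Z_t}\Big)^\zeta-\Big(\frac{\mathcal Z_t}{Z_t}\Big)^\zeta\Big].$$

Fix a small $\epsilon>0$. Let $\mathcal G_t\in\mathcal F_t$ be the event that $T_\omega>t$, that $\max_{t'\le t}B_{t'}\le N^{1/2-2\delta}$, and that the following bounds hold up to time $t$ with the factor $N^\epsilon$: the pointwise $\prec$ bounds of Lemmas 5–8, together with $\bar c\prec1$ and $Y\prec\mathcal A$. These events decrease in $t$, and $\mathbb P(\mathcal G_N)\to1$.

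**Lemma 9.** *For sufficiently small $\epsilon$, uniformly in $t<N$ and in bounded imaginary $\zeta$,*
$$\mathbb E\big[|d_t|;\mathcal G_t\big]\le|\zeta|N^{1-r+O(\epsilon)}+O(N^{-2}).\tag{16}$$
*If $\kappa<2$ and $t\ge3t_0$, then also*
$$\mathbb E\big[|d_t-\theta N^{1-\kappa}\Psi(\zeta)|;\mathcal G_t\big]\le o(|\zeta|N^{1-\kappa})+O(N^{-2}).\tag{17}$$

*Proof.* Condition on $\mathcal F_t$ and work on $\mathcal G_t$. In this proof, $\lesssim$ hides a factor $N^{O(\epsilon)}$. Put $y=x^t/\sqrt{Z_t}$ and $\hat n=n_t/Z_t$, so that
$$|y|\lesssim\mathcal A^t,\qquad\langle y^2\rangle\lesssim1,\qquad 1\lesssim\hat n\le1 .$$

*Step 1: two sums with matching means.* Define
$$X=\frac{(e^{t+1})^2+V^{t+1}(c^{t+1})(x^{t+1})^2}{(1+\Delta_t)Z_t},\qquad X^0=y^2V^t(c^t)+\mathsf s,$$
where the $\mathcal F_t$-measurable shift $\mathsf s$ is chosen for each neuron so that $\mathbb E_tX^0=\mathbb E_tX$. Since $\langle\mathbb E_tX\rangle=1$, we have $\langle\mathsf s\rangle=\hat n$. Hence $d_t=\mathbb E_t[\langle X\rangle^\zeta-\langle X^0\rangle^\zeta]$. The pairs $(X_j,X_j^0)$ are conditionally independent.

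We compare these with their mean field versions. With $\tilde\gamma_k=\sigma_k\gamma_k^{t+1}$ and all functions evaluated at $(c,\bar u^{t+1})$, set
$$\bar X(c,y,n)=\chi^{-1}\Big[(\mathsf h_cy+\sqrt n\,\nabla\mathsf h\cdot\tilde\gamma)^2+(\mathsf c_cy+\sqrt n\,\nabla\mathsf c\cdot\tilde\gamma)^2\,V^{t+1}(\mathsf c)\Big],$$
$$\bar X^0(c,y,n)=\bar X(c,y,0)+nb(c)=y^2V^t(c)+nb(c).$$
Both have mean $y^2v(c)+nb(c)$.

Let $U$ be the variable of Appendix A, computed from times after $t+1$. Let $\Xi\ge1$ be a sufficiently large fixed polynomial in $|\xi^{t+1}|$ and $|\gamma^{t+1}|$. It is independent of $U$. For $n\le1$,
$$\bar X+\bar X^0\le C(1+|c|)^C(1+|y|)^2\,\Xi U,\qquad|\bar X-\bar X^0|\le C(1+|c|)^C(1+|y|)\,\Xi U.\tag{18}$$
By (4), (6), (7) and the definition of $\mathcal G_t$,
$$|X-\bar X(c^t,y,\hat n)|+|X^0-\bar X^0(c^t,y,\hat n)|\lesssim N^{-\delta}(1+|y|)^2\,\Xi U.\tag{19}$$
The second term in (19) equals $|\mathsf s-\hat nb(c^t)|$, and its bound follows by taking $\mathbb E_t$ in the bound for the first. Since $b\ge0$, the negative parts of the shifts satisfy $\langle\mathsf s_-\rangle\lesssim N^{-\delta}$.

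*Step 2: Laplace transforms.* For $z>0$,
$$z^\zeta-1=\frac1{\Gamma(-\zeta)}\int_0^\infty(e^{-sz}-e^{-s})s^{-\zeta-1}ds .$$
We have $1/|\Gamma(-\zeta)|\le C|\zeta|$. Integration by parts gives $|\int_S^\infty e^{-sz}s^{-\zeta-1}ds|\le2e^{-Sz}/|\zeta|$.

Take $S=N^{3\epsilon}$. We have $\langle X^0\rangle\ge\hat n\ge N^{-2\epsilon}$. By Lemma 6, also $\langle X\rangle\ge n_{t+1}/(2Z_t)\ge N^{-2\epsilon}$ overwhelmingly. So, up to an error whose expectation on $\mathcal G_t$ is $O(N^{-2})$,
$$d_t=\frac1{\Gamma(-\zeta)}\int_0^S\mathcal L(s)\,s^{-\zeta-1}ds,\qquad\mathcal L(s)=\mathbb E_t\big[e^{-s\langle X\rangle}-e^{-s\langle X^0\rangle}\big].\tag{20}$$

Put $\hat s=s/N$ and $\Upsilon(z)=e^{-z}-1+z$. Replacing one neuron at a time, and using the matching means, gives $\mathcal L(s)=\sum_j\Pi_j\Lambda_j$, where
$$\Lambda_j=\mathbb E_t\big[\Upsilon(\hat sX_j)-\Upsilon(\hat sX_j^0)\big],\qquad\Pi_j=\prod_{l<j}\mathbb E_te^{-\hat sX_l}\prod_{l>j}\mathbb E_te^{-\hat sX_l^0}.$$
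Since $S\langle\mathsf s_-\rangle\le1$, we have $\Pi_j\le e$ and $\hat sX_j^0\ge-1$.

*Step 3: a one-neuron estimate.* Suppose $1<p<2$ and $\mathbb P(U>x)\le Cx^{-p}$. This holds for $p=r$, and also for $p=\kappa$ when $\kappa<2$. Let $W,W'\ge-1/\hat s$ satisfy $|W|,|W'|\le\mathsf M\Xi U$ and $|W-W'|\le\mathsf M'\Xi U$. Then
$$|\mathbb E\Upsilon(\hat sW)-\mathbb E\Upsilon(\hat sW')|\le C\hat s^p\,\mathsf M'\,\mathsf M^{p-1}.\tag{21}$$
Indeed, $|\Upsilon'(z)|\le2\min(1,|z|)$ for $z\ge-1$, and $\mathbb E[U\min(1,xU)]\le Cx^{p-1}$ for all $x>0$.

Combining (21) with (18) and (19) gives
$$|\Lambda_j|\lesssim\hat s^p\big[(1+|y_j|)^{2p-1}+N^{-\delta}(1+|y_j|)^{2p}\big].\tag{22}$$
With $p=r$ we obtain $|\mathcal L(s)|\lesssim s^rN^{1-r}\langle(\mathcal A^t)^{2r}\rangle$. By (20), this proves (16).

*Step 4: atypical states.* Now let $\kappa<2$ and $t\ge3t_0$, and write $\mathcal A=\mathcal A^t$. Let
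$$\mathcal T=\{\mathsf r_t\le N^{-\delta},\ \langle\mathcal A^{2r}\rangle\le N^{\delta/10}\}.$$
By Markov's inequality, $\mathbb P(\mathcal T^c)\le CN^{-\delta/10}$. Since $y_j^2\lesssim N$ and $\kappa-r<\delta/2$, the bound (22) with $p=\kappa$ gives
$$|\mathcal L(s)|\lesssim s^\kappa N^{1-\kappa}\big(\langle\mathcal A^{2\kappa-1}\rangle+N^{-\delta/2}\langle\mathcal A^{2r}\rangle\big).$$
We have $(2\kappa-1)/(2r)<4/5$, so Hölder's inequality gives $\mathbb E[\langle\mathcal A^{2\kappa-1}\rangle;\mathcal T^c]\le CN^{-\delta/50}$. For small $\epsilon$, the event $\mathcal T^c$ therefore contributes $o(|\zeta|N^{1-\kappa})$ to (17).

*Step 5: typical states.* On $\mathcal T$ we have $\max_j\mathcal A_j^2\le N^{1-\delta}$, and hence $\langle\mathcal A^{2\kappa}\rangle\le N^{3\delta/5}$.

Apply (21) with $p=r$ and $W'=0$. It gives
$$\log\mathbb E_te^{-\hat sX_l}=-\hat s\,\mathbb E_tX_l+O\big(N^{O(\epsilon)-r}\mathcal A_l^{2r}\big),$$
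and the same for $X_l^0$. These errors sum to $o(1)$, and $\max_j\hat s\,|\mathbb E_tX_j|=o(1)$. Therefore $\Pi_j=e^{-s}(1+o(1))$, uniformly in $j$ and $s\le S$.

Next, define
$$\vartheta_j(\hat s)=\hat s^{-\kappa}\,\mathbb E_t\big[\Upsilon(\hat s\bar X)-\Upsilon(\hat s\bar X^0)\big],$$
with $\bar X$ and $\bar X^0$ evaluated at $(\bar c_j^t,\,Y_j^t/\sqrt{\bar m},\,1/\bar m)$. By Lemma 5 and (13), changing the arguments in (19) to these values leaves an error $\lesssim N^{-\delta}\mathcal A_j^2\,\Xi U$. So (21) gives
$$\sum_j\big|\Lambda_j-\hat s^\kappa\vartheta_j(\hat s)\big|\lesssim s^\kappa N^{1-\kappa-\delta}\langle\mathcal A^{2\kappa}\rangle\le s^\kappa N^{1-\kappa-2\delta/5}.$$

The $\vartheta_j(\hat s)$ are i.i.d., with a law that does not depend on $t$. By (18) and (21), they are dominated, uniformly in $\hat s$, by the integrable variable $C(1+|\bar c_j^t|)^C(1+|Y_j^t|)^{2\kappa-1}$.

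To find their limit, let $x_0,x_1\ge0$. Proposition 2 and dominated convergence give, as $\hat s\to0$,
$$\hat s^{-\kappa}\,\mathbb E\Upsilon\big(\hat s(x_0+x_1V(c))\big)\to C_Vx_1^\kappa\int_0^\infty(1-e^{-x})x^{-\kappa}dx=\kappa\Gamma(-\kappa)C_Vx_1^\kappa .$$
Apply this conditionally on the noise at time $t+1$, with domination supplied by (21). We obtain
$$\vartheta_j(\hat s)\to\kappa\Gamma(-\kappa)C_V\,\bar m^{-\kappa}\,\mathbb E_t\big[|Y_j^{t+1}|^{2\kappa}-|A_{t+1,j}Y_j^t|^{2\kappa}\big].$$
By (5), this limit has mean $\theta$. Dominated convergence and the law of large numbers now give $\sup_{s\le S}\mathbb E|\langle\vartheta(s/N)\rangle-\theta|\to0$. Altogether, uniformly in $s\le S$,
$$\mathbb E\big[|\mathcal L(s)-\theta N^{1-\kappa}s^\kappa e^{-s}|;\ \mathcal G_t\cap\mathcal T\big]=o(N^{1-\kappa})\,s^\kappa e^{-s}.$$
Insert this into (20). Since $\int_0^\infty s^{\kappa-\zeta-1}e^{-s}ds=\Gamma(\kappa-\zeta)$, we obtain (17). ∎

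## C Proof of Theorem 3

Define
$$M_t=\frac{Z_t}{\prod_{t'<t}(1+\Delta_{t'})},\qquad H_t=M_t^\zeta\,\mathbb E_t(\mathcal Z_t/Z_t)^\zeta,\qquad\mathcal H_t=\mathbb E[H_t;\mathcal G_t].$$
Then $|H_t|\le1$ and $\mathbb E_tH_{t+1}=H_t+M_t^\zeta d_t$. Hence
$$\mathcal H_{t+1}=\mathcal H_t+\mathbb E[M_t^\zeta d_t;\mathcal G_t]+O\big(\mathbb P(\mathcal G_t\setminus\mathcal G_{t+1})\big).\tag{23}$$
The last terms sum to $o(1)$ over $t<N$.

On $\mathcal G_t$ we have $\mathcal Z_t/Z_t\ge N^{-2\epsilon}$. By (8), we also have $\mathbb E_t|\mathcal Z_t/Z_t-1|^r\le N^{1-r+O(\epsilon)}\langle(\mathcal A^t)^{2r}\rangle$. It follows that, uniformly in $t$ and in bounded $\zeta$,
$$\mathbb E\big[|H_t-M_t^\zeta|;\mathcal G_t\big]=o(1).\tag{24}$$
By the law of large numbers, $M_0=Z_0\to C_0\bar m$ in probability. By (9) and (13), $Z_T/n_T\to\bar m$ in probability. Therefore
$$\log\frac{n_T}{C_0}=\log\frac{M_T}{C_0\bar m}+\sum_{t<T}\log(1+\Delta_t)+o_{\mathbb P}(1),\tag{25}$$
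and $n_T/C_0$ has the same law as $\mathcal R_T$.

**Part (a).** Choose $r$ so close to $\kappa_*$ that $TN^{1-r}$ is at most a fixed negative power of $N$, and then choose $\epsilon$ small. By (16) and (23), $\mathcal H_T=\mathcal H_0+o(1)$ for each fixed $\zeta$. By (24), $M_T\to C_0\bar m$ in probability.

On $[1,2]$ we have $1/r-3/2\le1-r$. So by Lemma 8 the sum in (25) tends to zero. This proves (a).

**Parts (b) and (c).** Let $\kappa<2$ and put $\tau_N=TN^{1-\kappa}$. Since $\kappa+1/\kappa<5/2$, we can choose $r$ with $1/r-3/2<1-\kappa$. We also have $T/N=\tau_NN^{\kappa-2}$. By Lemma 8, the sum in (25) is then $o_{\mathbb P}(1+\tau_N)$.

Let $\zeta=\zeta_N$ be imaginary, with $|\zeta|(1+\tau_N)$ bounded. By (16), the first $3t_0$ steps change $\mathcal H_t$ by $o(1)$. For later steps, (17), (23) and (24) give
$$\mathcal H_{t+1}=\big(1+\theta N^{1-\kappa}\Psi(\zeta)\big)\mathcal H_t+o(|\zeta|N^{1-\kappa})+O\big(N^{-2}+\mathbb P(\mathcal G_t\setminus\mathcal G_{t+1})\big).$$
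Since $|\Psi(\zeta)|\le C|\zeta|$, all powers of the first factor up to the $T$-th are bounded. The errors sum to $o(1)$. Iterating, and then using (24) and (25), we obtain
$$\mathbb E\,\mathcal R_T^\zeta=\exp\big(\tau_N\theta\,\Psi(\zeta)\big)+o(1).$$

With $\zeta$ fixed, this is (b).

If $\tau_N\to\infty$, take $\zeta=\mathrm i x/\tau_N$ with $x$ real. As $\zeta\to0$ we have $\Psi(\zeta)=-\zeta\,\Gamma(\kappa)+O(\zeta^2)$. So the characteristic function of $\tau_N^{-1}\log\mathcal R_T$ converges to $e^{-\mathrm i x\theta\Gamma(\kappa)}$, and $\tau_N^{-1}\log\mathcal R_T\to-\theta\,\Gamma(\kappa)$ in probability. This is (c). ∎
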